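# Optimal distance weights for random k-nearest-neighbour imputation from a long Gaussian random walk

Claude

*Autonomous unpublished manuscript*

## Abstract

Dahl (2007) suggested that random k-nearest-neighbour (RKNN) imputation might rank donors by a sum of absolute differences, each weighted by the size of its regression coefficient. We ask whether these are the right weights. Let the predictors form a Brownian motion with deterministic volatility $\sigma$, and let the missing value be linear in them, with coefficient function $\beta$ and independent noise. We consider weighted $L^q$ distances. All functions are piecewise continuous, and $\sigma$ and the weights are bounded away from zero.

With $n$ complete donors and $k/n\to0$, we prove that the matching error times $\log(n/k)$ is asymptotically normal. Its variance is explicit up to a constant that depends only on $q$ and equals $9/64$ for $q=2$. When $|\beta|$ is bounded away from zero, Dahl's weights are the best fixed weights for $q=1$, whatever the volatility. For every $q>1$, rescaling the predictors by their coefficients can lose an arbitrarily large factor.

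*Keywords:* Hot deck; Imputation; k-Nearest-neighbour; Distance function; Brownian motion

## 1. Introduction

A record with many observed components has one value missing, and we want to borrow that value from a similar record. RKNN imputation (Little, 1988; Dahl, 2007) draws the donor uniformly from the $k$ closest of $n$ complete records. The user has to decide what closeness means.

Dahl considers using the coefficients $\beta_j$ of a linear regression for this purpose. The distance $|\sum_j\beta_j(x_j-x_j')|$ relies entirely on the linear model, so he proposes $\sum_j|\beta_j||x_j-x_j'|$ as a compromise. He then runs an experiment in which the records are Gaussian random walks. Only one coefficient is nonzero in that experiment, so the two distances coincide and the compromise goes untested. We ask what happens when the missing value depends on the whole walk. How large is the imputation error, and are the weights $|\beta_j|$ the right ones?

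Weighting by relevance is common (Kpotufe and Boularias, 2012; Tutz and Ramzan, 2015; arXiv:2612.12588). In fixed dimension the limit law of the discrepancy between matched records is known (Abadie and Imbens, 2006). That theory needs neighbourhoods that are small in every direction, which for a long walk requires an exponentially large sample.

For infinite-dimensional predictors, ball averages of general functions need not converge (Preiss et al., 2021; arXiv:2612.15441), and the usual error bounds multiply a Lipschitz constant by the distance to the neighbours (Biau et al., 2010). The sharpest related results that we know concern this distance. Dereich and Lifshits (2005) showed that the nearest of $n$ Brownian paths lies at a distance asymptotic to a constant times $(\log n)^{-1/2}$.

We show that the error in a linear response has the smaller order $(\log n)^{-1}$, and we find its limit law. To our knowledge the law and the resulting optimal weights are new. Among weighted $L^q$ distances, Dahl's choice $q=1$ turns out to be the only one for which the best weights can be read off from the regression coefficients alone.

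Section 2 defines the model and the distances. Section 3 proves the limit law, optimises the weights, gives a lower bound for other donor rules and treats walks with finitely many steps. Section 4 discusses the results, Section 5 gives an example, and Section 6 concludes.

## 2. Ways in which distance can be measured

Let $(X_i,Y_i)$, $i=0,\dots,n$, be independent copies of
$$X(s)=\int_0^s\sigma\,dW\quad(0\le s\le1),\qquad Y=\int_0^1\beta(s)X(s)\,ds+\varepsilon .$$
Here $W$ is Brownian motion, and $\varepsilon$ is independent of $W$ with finite variance. Only $Y_0$ is missing. For $1\le q<\infty$ put
$$d(x,y)=\Big(\int_0^1w(s)|x(s)-y(s)|^q\,ds\Big)^{1/q}.$$
Throughout, $\sigma$, $w$ and $\beta$ are deterministic, and continuous apart from finitely many jumps. The functions $\sigma$ and $w$ have positive lower bounds and do not depend on $n$.

We call $w=|\beta|^q$ the *regression-scaled* weights. For $q=1$ they give Dahl's compromise distance.

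The donor $I$ is uniform among the $k$ records nearest to $X_0$. We assume $k\ge1$ and $k/n\to0$, and write
$$R=\log(n/k),\qquad M_n=\int_0^1\beta\,(X_I-X_0)\,ds .$$
We call $M_n$ the *matching error*. The criterion in Dahl's experiment is
$$\operatorname{Var}(Y_I-Y_0)=2\operatorname{Var}\varepsilon+EM_n^2 .$$
Our answer will be expressed through
$$V(q,w)=\Big(\int_0^1\lambda\Big)^2\int_0^1\frac{\beta^2\sigma^2}{\lambda^2},\qquad \lambda=(w\sigma^q)^{2/(q+2)}. \tag{1}$$

In the probabilistic arguments we may take $\sigma=1$. First multiply $X$ by a constant so that $\int\sigma^2=1$. Then use $\int_0^s\sigma^2$ as the new time. This replaces $(\sigma,w,\beta)$ by $(1,w/\sigma^2,\beta/\sigma^2)$ and leaves $d$, $M_n$ and $V$ unchanged.

## 3. The RKNN matching error

We use the following standard facts.

**(A)** If densities on a product of intervals satisfy $f(z)g(z')\le f(z\wedge z')g(z\vee z')$, then $g$ is stochastically larger than $f$. If this holds with $g=f$, then $f$ is *associated*, meaning that increasing functions are nonnegatively correlated (Karlin and Rinott, 1980). We apply this to paths by discretising time and passing to the limit.

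**(B)** Integrating some variables of a log-concave function against a Lebesgue or Gaussian measure leaves a log-concave function. A measurable function of Brownian motion that is 1-Lipschitz under Cameron–Martin shifts deviates from its mean by more than $z$ with probability at most $2e^{-z^2/2}$ (Prékopa, 1973; Bogachev, 1998).

**(C)** Log-concave densities that converge weakly to a nondegenerate normal law converge uniformly (Cule and Samworth, 2010). Log-concave densities on $\mathbf R^2$ with mean zero and identity covariance have a common bound $Ce^{-c|z|}$ (Kim and Samworth, 2016).

**(D)** If conditionally i.i.d. sequences converge in finite-dimensional distribution, then their random conditional laws converge in distribution to that of the limit (Aldous, 1985, Section 7).

Constants $c,C>0$ may depend on $q$, on the weights and on an upper bound for $|\beta|$.

### 3.1. Soft neighbourhoods

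We first replace the neighbourhood by an exponential penalty, as is customary in random coding (Dembo and Kontoyiannis, 2002). Let $P$ be Wiener measure and let $x\sim P$ be the recipient. For $t>0$ define
$$H=t\,d(x,y)^q,\qquad \nu_{t,x}(dy)=\frac{e^{-H}P(dy)}{Z_t(x)},\qquad L=\int_0^1\beta\,(y-x).$$
Put $T=t^{2/(q+2)}$ and $\Delta(s)=\sqrt T\,(y-x)(s/T)$. Then
$$H=\int_0^Tw(s/T)|\Delta(s)|^q\,ds,\qquad S:=TL=\frac1{\sqrt T}\int_0^T\beta(s/T)\Delta(s)\,ds .$$

To study $\Delta$ we need the same construction on an arbitrary interval $J=[s_0,s_1]$. Let $x$ be a two-sided Brownian motion, and let $v$ be a weight with values in a fixed interval $[v_0,v_1]\subset(0,\infty)$. Let $y$ be a Brownian motion started from $x(s_0)$ at time $s_0$, with its law reweighted by $\exp(-\int_Jv|y-x|^q)$. Write $\mu_{J,v}$ for the conditional law of $\Delta=y-x$ given $x$. It depends only on the increments of $x$ in $J$.

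*Replicas* are conditionally independent draws given the same $x$. Unless stated otherwise, probabilities and expectations also average over $x$.

**Lemma 1.** *Under $\mu_{J,v}$ we have $\Pr(|\Delta(s)|>z)\le Ce^{-cz}$, uniformly in $J$, $v$ and $s\in J$.*

**Proof.** First take $x=0$, and call the measure $\mu^0$. The transition kernel of reflected Brownian motion over time $\delta$ is $\cosh(zz'/\delta)$ times functions of $z$ and of $z'$ separately. By (A), reflected Brownian motions and bridges are associated, also after reweighting by a potential.

It follows that $\mu^0(e^{4|\Delta(u)|})$ can only increase if we lower the weight to $v_0$ before time $u$ and to zero afterwards. Let $\psi$ be the normalised ground state of $-\frac12\partial_z^2+v_0|z|^q$. It is even, decreasing in $|z|$, and decays faster than any exponential. Let $\xi$ be the diffusion with drift $\psi'/\psi$ started at zero. Its modulus is stochastically smaller than under the invariant density $\psi^2$. The ground state transformation therefore gives
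$$\mu^0(e^{4|\Delta(u)|})\le\frac{E[e^{4|\xi_{u-s_0}|}/\psi(\xi_{u-s_0})]}{E[1/\psi(\xi_{u-s_0})]}\le\psi(0)\int e^{4|z|}\psi(z)\,dz\le C. \tag{2}$$

For Brownian $x$, put $A=\sup_u\{x(u)-x(s)-|u-s|\}$, so that $\Pr(A>z)\le2e^{-2z}$. The path $\bar x(u)=x(s)+A+|u-s|$ lies above $x$. Apart from normalisation, the discretised log-density of $y$ is a sum of concave functions of differences between coordinates of $(x,y)$. By (A), $y$ is stochastically smaller than the path $\bar y$ built from $\bar x$.

By the Cameron–Martin formula, $\bar\Delta=\bar y-\bar x$ has the law $\mu^0$ reweighted by $e^{2\Delta(s)-\Delta(s_1)}$. The normalising constant is at least 1, by symmetry. Hölder's inequality and (2) give $E(e^{\bar\Delta(s)}\mid x)\le C$. Since $\Delta(s)$ is stochastically smaller than $A+\bar\Delta(s)$, the upper tail bound follows. The lower tail is symmetric. □

The next two lemmas adapt the disagreement method of van den Berg (1993).

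**Lemma 2.** *Given $x$, let $\Delta$ and $\Delta'$ be independent with laws $\mu_{J,v}$ and $\mu_{J',v'}$. Suppose $v=v'$ on an interval of length $\ell$ in $J\cap J'$. The probability that the paths do not meet there is at most $\alpha(\ell):=Ce^{-c\ell^{1/4}}$.*

**Proof.** We may assume $\ell\ge1$. Cut the interval into $\lfloor\sqrt\ell\rfloor$ equal blocks. By Lemma 1, except with probability $Ce^{-c\ell^{1/4}}$, both $|\Delta|$ and $|\Delta'|$ are at most $\ell^{1/4}$ at all block ends.

Condition on $x$, on both paths at the block ends, and on $y+y'$ within the blocks. The pieces of $U=(y-y')/\sqrt2$ are then independent Brownian bridges, each reweighted by a decreasing functional of $|U|$. This is because $|a+z|^q+|a-z|^q$ is even and convex in $z$.

Consider a block with end values $z,z'$, and let $p$ be the probability that $U$ hits zero. If $zz'\le0$, then $p=1$. Otherwise, by reflection, the reflected bridge from $|z|$ to $|z'|$ with the same reweighting hits zero with probability $2p/(1+p)$. Hitting zero is a decreasing event for that bridge, so by association the reweighting makes it more likely. Hence $p$ is at least its unweighted value, and
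$$p\ge\exp(-2zz'/\sqrt\ell)\ge e^{-4}.$$
All blocks fail with conditional probability at most $(1-e^{-4})^{\lfloor\sqrt\ell\rfloor}$. □

**Lemma 3.**

(a) *Let $K\subset J'\subset J$ be intervals. Suppose each endpoint of $J'$ is an endpoint of $J$ or lies at distance at least $\ell$ from $K$. Then the restrictions of $\mu_{J,v}$ and $\mu_{J',v}$ to $K$ differ by at most $2\alpha(\ell)$ in expected total variation.*

(b) *For $r$ replicas from $\mu_{J,v}$, the joint law of their parts before time $s$ and their parts after time $s+2\ell$ is within $5r\alpha(\ell)$ of a product measure in total variation.*

**Proof.** (a) Given $x$, draw one path from each measure independently. Exchange them between their first and last meetings in $J'$. If the right endpoint is shared, exchange them from the first meeting onwards.

This preserves the joint law. Indeed, given their sum and the boundary values, the difference is a Brownian bridge, or a Brownian motion in the shared case, reweighted by a function of its modulus. The exchange merely reflects it. By Lemma 2, the exchanged interval contains $K$ except with probability $2\alpha(\ell)$.

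(b) Exchange two replicas from their first meeting after $s$. This shows that the conditional law of the two parts, given $x$, is within $\alpha(\ell)$ of the product of its marginals, in expectation. By (a), the marginals may be replaced by those from the intervals $J\cap(-\infty,s+\ell]$ and $J\cap[s+\ell,\infty)$. These depend on independent increments of $x$. With $r$ replicas the errors add. □

By (a), the measures $\mu_{J,1}$ converge on bounded intervals as $J\uparrow\mathbf R$. The limit defines a stationary process $\Delta^*$ and its replicas. Put
$$a_q=E|\Delta^*(0)|^q,\qquad \gamma_q(u)=E\Delta^*(0)\Delta^*(u),$$
$$c_q=\Big(\frac{qa_q}2\Big)^2\int_{\mathbf R}\gamma_q,\qquad \bar c_q=\Big(\frac{qa_q}2\Big)^2\int_{\mathbf R}|\gamma_q|. \tag{3}$$
These depend only on $q$.

We now return to $\nu_{t,x}$. Write $\bar H(t)=EH$, $F(t)=-E\log Z_t$ and $\Lambda=\int_0^1\lambda$. Subscripts on $S$ and $H$ denote replicas.

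**Lemma 4.** *We have $0<c_q\le\bar c_q<\infty$, and the following hold as $T\to\infty$.*

(a) *Each joint cumulant of order at least two of the variables $\sqrt T S_i$ and $H_i$ is $O(T)$, uniformly over bounded sets of $\beta$.*

(b) *$\bar H\sim a_q\Lambda T$, $\;F\sim\frac{q+2}2a_q\Lambda T$, and $E\operatorname{Var}(H\mid x)\sim\frac q{q+2}a_q\Lambda T$.*

(c) *$ES^2\to\int\gamma_q\int\beta^2\lambda^{-2}$. For piecewise continuous $b\ge0$,*
$$\limsup\sup_{|\beta|\le b}ES^2\le\int|\gamma_q|\int b^2\lambda^{-2}.$$

**Proof.** Consider a joint cumulant of variables $\Delta_i(s)$ or $|\Delta_i(s)|^q$ at several times, and let $2\ell$ be the largest gap between consecutive times. The cumulant would vanish if the two sides of the gap were independent. By Lemmas 1 and 3(b) and the Cauchy–Schwarz inequality, it is $O(\alpha(\ell)^{1/2})$. Integrating over the times proves (a). The same bound gives $\int|\gamma_q|<\infty$.

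Let $u\in(0,1)$ be a continuity point of $w$. On a window of fixed length around $uT$, the weight tends uniformly to $w(u)$. By Lemma 3(a) and Brownian scaling, the replicas seen from time $uT$ converge locally in total variation to replicas of $\lambda(u)^{-1/2}\Delta^*(\lambda(u)\,\cdot)$. Moments converge by Lemma 1. Now
$$ES^2=\int_0^1\!\!\int\beta(u)\,\beta(u+s/T)\,E[\Delta(uT)\Delta(uT+s)]\,ds\,du,$$
so dominated convergence proves (c). In the same way $\bar H/T\to a_q\Lambda$, and $E\operatorname{Var}(H\mid x)/T=E(H_1-H_2)^2/(2T)$ tends to some limit $B$.

Differentiation gives $tF'=\bar H$ and $t\bar H'=\bar H-E\operatorname{Var}(H\mid x)$. Integrating the first identity gives the asymptotics of $F$. Integrating the second gives $a_q\Lambda=\frac{q+2}2(a_q\Lambda-B)$. This proves (b).

Given $x$, the law of $\Delta^*(0)$ is a total variation limit of atomless laws. Thus $a_q>0$ and $E\operatorname{Var}(\Delta^*(0)\mid x)>0$. Taking $w=\beta=1$ in $ES^2\ge E\operatorname{Var}(S\mid x)$ gives
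$$\int\gamma_q\ge\int E\operatorname{Cov}(\Delta^*(0),\Delta^*(u)\mid x)\,du .$$
The integrand is nonnegative by (A), continuous, and positive at zero. Hence $c_q>0$. □

### 3.2. Hard neighbourhoods

Let $\zeta$ be standard normal and $\eta$ standard exponential, independent of everything else. Given $x$, the density of $(S+\zeta,H+\eta)$ under $\nu_{t,x}$ is
$$f(z,h)=\frac{e^{-h}}{Z_t(x)}\int\varphi(z-S)\,\mathbf 1\{H\le h\}\,P(dy), \tag{4}$$
where $\varphi$ is the standard normal density. So *conditioning on $H+\eta=h$ gives exactly Wiener measure conditioned on the ball $\{H\le h\}$*.

Since $H$ is convex and $S$ is affine in $y$, the density (4) is log-concave by (B). So are $G(h)=P(H\le h)$ and the marginal density
$$p(h)=e^{-h}G(h)/Z_t(x). \tag{5}$$
As $G$ is positive for $h>0$ and $G(0)=0$, it is continuous. In particular, distances have no ties.

We also need concentration of $\log Z_t$; Dereich and Lifshits (2005) use Gaussian concentration for a similar purpose. Put $N(x)=\sqrt{-2\log Z_t(x)}$. Since $H\ge0$, the relative entropy of $\nu_{t,x}$ with respect to $P$ is at most $N(x)^2/2$. For a Cameron–Martin shift $g$ with norm $\|g\|$, the entropy inequality therefore gives $|\nu_{t,x}(\int g'\,dy)|\le\|g\|N(x)$. By the Cameron–Martin formula and Jensen's inequality,
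$$N(x+g)^2\le N(x)^2+2\|g\|N(x)+\|g\|^2 .$$
Thus $N$ is 1-Lipschitz, and (B) gives
$$\Pr(|N-EN|>z)\le2e^{-z^2/2},\qquad \log Z_t=-F(t)+O_P(\sqrt T). \tag{6}$$

For $\rho>0$, let $E_\rho$ refer to the following experiment. Draw $x$ from $P$, and then draw $y$ from $P$ conditioned on the ball around $x$ of measure $e^{-\rho}$. By continuity and Lemma 4(b), we can choose $t=t(\rho)$ so that
$$F(t)-\bar H(t)=\rho,\qquad\text{and then}\qquad \rho\sim\tfrac q2a_q\Lambda T. \tag{7}$$

**Lemma 5.** *Let $\rho\to\infty$, and allow $\beta$ to vary within a bounded set. If $ES^2\to V_0$ for the soft neighbourhoods, then $S\to N(0,V_0)$ in distribution under $E_\rho$. Moreover, if $\delta=o(\rho^{-3/2})$, the probability that $d(x,y)$ is within $\delta$ of the radius of the ball tends to zero.*

**Proof.** It suffices to argue along subsequences. Consider the soft replicas
$$U_i=\big(S_i+\zeta_i,\ (H_i+\eta_i-\bar H)/\sqrt T\big),$$
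and take a subsequence along which their covariances converge. By Lemma 4(a), all higher cumulants tend to zero. The sequence $(U_i)$ therefore converges to an exchangeable centred Gaussian sequence.

By (D), the law of $U_1$ given $x$ converges in distribution to a normal law with a random mean and covariance $\Sigma=\lim E\operatorname{Cov}(U_1\mid x)$. Changing the signs of all paths reverses $S$ and preserves $H$, so $\Sigma$ is diagonal. Its first diagonal entry is at least 1, and its second is positive by Lemma 4(b).

Apply (C) to the densities (4) and (5), using a Skorokhod representation. For each fixed $K$ we obtain the following, uniformly over $|h-\bar H|\le K\sqrt T$.

1. $\log(\sqrt T\,p(h))=O_P(1)$, and $\sup_{|a|\le1}|p(h+a)/p(h)-1|\to0$ in probability.
2. Given $x$, the total variation distance between the law of $S+\zeta$ conditioned on $H+\eta=h$ and its unconditioned law tends to zero in probability. This follows from Scheffé's lemma, since the limiting density is a product.

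Let $h^*$ solve $G(h^*)=e^{-\rho}$. By (5), (7) and statement 1,
$$\log G(\bar H\pm K\sqrt T)+\rho=\pm K\sqrt T+(\log Z_t+F)+O_P(\log T).$$
Together with (6), this shows that $h^*=\bar H+O_P(\sqrt T)$.

Statement 2 therefore applies at $h^*$. So $S+\zeta$ has the same limit for hard and soft neighbourhoods, namely $N(0,V_0+1)$. Dividing characteristic functions removes $\zeta$.

Finally, the radius $(h^*/t)^{1/q}$ is of order $T^{-1/2}$. Reducing it by $\delta$ reduces $h^*$ by $O_P(T^{3/2}\delta)=o_P(1)$. By (5) and statement 1, the measure of the ball changes by a factor $1-o_P(1)$. □

**Lemma 6.** *$E_\rho L^4\le C(1+\rho)^{-4}$ for all $\rho>0$, uniformly over bounded sets of $\beta$.*

**Proof.** We have $|L|\le Cd(x,y)$, and conditioning on a ball can only reduce the moments of $d$. Hence
$$E_\rho(L^4\mid x)\le C(1+\|x\|_\infty^4), \tag{8}$$
and we may assume that $\rho$ is large.

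*Comparison with a soft neighbourhood.* Put $g(D)=P(d(x,y)^q\le D)$, and let $g(D^*)=e^{-\rho}$. Let $\tau=\tau(x)>0$ be the right derivative of the concave function $\log g$ at $D^*$. For $t=\tau$, the point $\tau D^*$ is a mode of (5).

A density with variance 1 has height at least $12^{-1/2}$ at its mode. By the bound in (C), a standardised log-concave pair thus has bounded fourth moments when its second coordinate is conditioned to equal its mode. Apply this to $(L+\delta\zeta,H+\eta)$ after an affine standardisation, and let $\delta\to0$. We get
$$E_\rho(L^4\mid x)\le CQ(\tau)^2,\qquad\text{where }Q(t)=\nu_{t,x}(L^2). \tag{9}$$

*A maximal bound for $Q$.* We have $tQ'(t)=-T^{-2}\operatorname{Cov}(S^2,H\mid x)$, and
$$E[\operatorname{Cov}(S^2,H\mid x)^2]=E[S_1^2(H_1-H_2)\,S_3^2(H_3-H_4)].$$
Expand this product of six centred factors in cumulants. By Lemma 4(a), a partition with $j$ blocks contributes $O(T^{j-2})$. A partition into three pairs contributes nothing, since $H_1-H_2$ is uncorrelated with each $S_i$ by sign symmetry, and with $H_3-H_4$ by exchangeability.

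The expectation is therefore bounded. Both $Q(t)$ and $tQ'(t)$ have $L^2$ norm $O(T^{-2})$, and integration gives, for large $t_1$,
$$E\sup_{t\ge t_1}Q(t)^2\le Ct_1^{-8/(q+2)}. \tag{10}$$

*A lower bound for $\tau$.* Choose $t_0$ with $F(t_0)=\rho/8$, so that $t_0^{2/(q+2)}$ is of order $\rho$. By (6), $Z_{t_0}\ge e^{-\rho/4}$ except with probability $Ce^{-c\rho}$. On this event
$$g(\rho/t_0)\ge Z_{t_0}-e^{-\rho}\ge e^{-\rho/2}.$$
Concavity of $\log g$ now gives $\rho/2\le\tau\rho/t_0$, that is, $\tau\ge t_0/2$. Use (9) and (10) on this event, and (8) on its complement. □

### 3.3. The theorems

**Theorem 1.** *Under the assumptions of Section 2,*
$$R\,M_n\to N\big(0,c_qV(q,w)\big)\ \text{in distribution},\qquad R^2EM_n^2\to c_qV(q,w).$$
*The constant $c_q\in(0,\infty)$ is given by (3), and $c_2=9/64$.*

**Proof.** Let $e^{-\rho}$ be the measure of the ball around $X_0$ that reaches the $(k+1)$th neighbour. It has the Beta$(k+1,n-k)$ distribution and is independent of $X_0$. Given $\rho$, the pair $(X_0,X_I)$ has the law of $(x,y)$ under $E_\rho$.

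Since $Ee^{-\rho}\le2k/n$ and $Ee^{\rho}=n/k$, we have $\Pr(|\rho-R|>z)\le3e^{-z}$. Convergence in distribution now follows from Lemma 4(c), Lemma 5 and (7). By Lemma 6, $E(RM_n)^4$ is bounded, so second moments converge.

For $q=2$ and $v=1$ on $[0,T]$, expand the paths in the Karhunen–Loève basis $\sqrt{2/T}\sin\omega_js$, where $\omega_j=(j-\frac12)\pi/T$. The coefficient $x_j$ has variance $\omega_j^{-2}$. Given $x$, the coefficients of $\Delta$ are independent and normal, with means $-\omega_j^2x_j/(\omega_j^2+2)$ and variances $1/(\omega_j^2+2)$. Letting $T\to\infty$ around the midpoint gives
$$\gamma_2(u)=\frac1\pi\int_0^\infty\Big(\frac1{\omega^2+2}+\frac{\omega^2}{(\omega^2+2)^2}\Big)\cos\omega u\,d\omega=\frac{3-\sqrt2|u|}{4\sqrt2}\,e^{-\sqrt2|u|}.$$
Thus $a_2^2=9/32$, $\int\gamma_2=1/2$ and $\int|\gamma_2|=(1+e^{-3})/2$. Hence $c_2=9/64$ and $\bar c_2=9(1+e^{-3})/64$. □

We can now answer the question about the weights.

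**Theorem 2.** *Assume also that $|\beta|$ is bounded away from zero. For each $q$,*
$$\min_wV(q,w)=\Big(\int_0^1|\beta\sigma|^{2/3}\Big)^3,$$
*and the minimum is attained exactly when, almost everywhere,*
$$w\ \propto\ |\beta|^{(q+2)/3}\sigma^{2(1-q)/3}. \tag{11}$$
*For $q=1$ this is $w\propto|\beta|$, for every $\sigma$. For $q>1$ the regression-scaled weights are optimal only if $|\beta\sigma|$ is constant, and the ratio of their variance to the minimum is unbounded over $\beta$.*

**Proof.** By Hölder's inequality,
$$\int|\beta\sigma|^{2/3}\le\Big(\int\lambda\Big)^{2/3}\Big(\int\beta^2\sigma^2\lambda^{-2}\Big)^{1/3},$$
with equality exactly when $\lambda\propto|\beta\sigma|^{2/3}$. This is (11). Dividing $|\beta|^q$ by the right side of (11) gives $|\beta\sigma|^{2(q-1)/3}$, which settles when regression scaling is optimal.

For the last claim let $\sigma=1$, and let $\beta$ equal 1 on $[0,\delta]$ and $\delta^{3/2}$ elsewhere. The minimum is at most $8\delta^3$. Regression scaling gives $\lambda=\beta^\theta$ with $\theta=2q/(q+2)>2/3$, so $V\ge(1-\delta)\delta^{5-3\theta}$. The ratio tends to infinity as $\delta\to0$. □

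The compromise distance uses only the sizes of the coefficients, so it is natural to compare it with all methods that have the same information. Fix a piecewise continuous function $b$ with a positive lower bound.

A *donor rule* is any randomised choice of $I\in\{1,\dots,n\}$, based on $X_0,\dots,X_n$, that gives no record a conditional probability above $1/k$. It may depend on $b$, $\sigma$ and $n$, but not on $\beta$ or the responses. It need not use a distance.

**Theorem 3.** *Every sequence of donor rules satisfies*
$$\liminf_{n\to\infty}R^2\sup_{|\beta|\le b}EM_n^2\ \ge\ \frac1{2\pi^2}\Big(\int_0^1(b\sigma)^{2/3}\Big)^3 .$$
*RKNN with the weights (11), computed from $b$, satisfies*
$$\limsup_{n\to\infty}R^2\sup_{|\beta|\le b}EM_n^2\ \le\ \bar c_q\Big(\int_0^1(b\sigma)^{2/3}\Big)^3 .$$
*So the compromise distance is asymptotically minimax among donor rules up to the absolute factor $2\pi^2\bar c_1$. For $q=2$ the factor is less than 3.*

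**Proof.** Lemmas 5 and 6 allow $\beta$ to vary. They therefore show that the difference between the hard and soft second moments of $S$ tends to zero uniformly over $|\beta|\le b$. The upper bound follows from Lemma 4(c), as in Theorem 1.

For the lower bound take $\sigma=1$. Given $X_0$, the law of $X_I$ has density at most $n/k$ with respect to $P$. The mutual information between $X_0$ and $X_I$ is thus at most $R$.

Fix a finite partition of $[0,1]$ into intervals $[s_i,s_i+\ell_i]$, and let $b_i$ be the infimum of $b$ on the $i$th. For $j\ge1$, let $\beta_{ij}(s)=b_i\cos(\pi j(s-s_i)/\ell_i)$ on that interval, and zero elsewhere. Integration by parts shows that the variables $\int\beta_{ij}X_0$ are independent and normal, with variances $b_i^2\ell_i^3/(2\pi^2j^2)$. Put
$$e_i=\sup_jE\Big(\int\beta_{ij}(X_I-X_0)\Big)^2,\qquad A_i^2=\frac{b_i^2\ell_i^3}{2\pi^2e_i}.$$
Choosing one frequency in each interval and averaging over independent signs shows that $\sup_{|\beta|\le b}EM_n^2\ge\sum_ie_i$.

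Reproducing independent normal variables of variances $v_j$ with mean square errors $D_j$ requires mutual information at least $\frac12\sum_j\log^+(v_j/D_j)$ (Cover and Thomas, 2006, Chapter 10). With Stirling's formula, this gives
$$R\ge\sum_i\sum_{j\ge1}\log^+(A_i/j)\ge\sum_i\big(A_i-C\log(2+A_i)\big).$$
Hence $\sum_iA_i\le(1+o(1))R$. By Hölder's inequality,
$$\Big(\sum_ib_i^{2/3}\ell_i\Big)^3\le2\pi^2\Big(\sum_ie_i\Big)\Big(\sum_iA_i\Big)^2 .$$
Let $n\to\infty$, and then refine the partition. □

Finally we return to walks with finitely many steps. Suppose that only the values $X_i(j/m)$, $j=1,\dots,m$, are recorded. Let $w_j$ and $\beta_j$ be the integrals of $w$ and $\beta$ over $((j-1)/m,j/m]$. Define the distance and the matching error by the corresponding sums.

**Theorem 4.** *If $m/(\log n)^4\to\infty$, the convergence in distribution in Theorem 1 holds for the walk with $m$ steps. When $q=1$ and $w=|\beta|$, it also holds for Dahl's distance $\sum_j|\beta_j||x_j-x_j'|$.*

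**Proof.** Let $\delta=C\sqrt{\log(nm)/m}$, which is $o(R^{-3/2})$. With probability tending to one, all $n+1$ paths are uniformly within $\delta$ of their step approximations. Every distance and every possible matching error then changes by $O(\delta)$. Using $|\beta_j|$ in place of $w_j$ alters only boundedly many weights, each by $O(1/m)$, so the same bound holds in that case.

A neighbour that is closer than the $(k+1)$th by a sufficiently large multiple of $\delta$ remains among the $k$ nearest. By the last part of Lemma 5, the expected fraction of neighbours for which this fails tends to zero. The two donors can therefore be coupled to agree with probability tending to one. □

## 4. Discussion

Formula (1) has a simple informal reading. Near time $s$, the donor's deviation from the recipient renews itself over stretches of length proportional to $1/\lambda(s)$. The sample pays for a total number of stretches of order $R$, and selection makes each stretch contribute about equally to $d^q$. The matching error is smallest when each stretch also contributes equally to the error. With the compromise distance, the two contributions are $\int|\beta||X_I-X_0|$ and $\int\beta(X_I-X_0)$ over the stretch, which have the same order.

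This reasoning suggests that $w=|\beta|$ remains optimal for processes of other roughness, such as fractional Brownian motion. We have not proved that.

Both exponents have precedents. The allocation $\sigma^{2q/(q+2)}$ occurs in optimal coding of diffusions (Dereich, 2008). The density proportional to $|\beta|^{2/3}$ is the optimal placement of observation times for estimating $\int\beta W$ (Sacks and Ylvisaker, 1970). Theorem 2 says that the compromise distance produces this classical allocation automatically.

It is instructive to compare with a fixed number of steps and $n\to\infty$. Given the recipient, the discrepancy is then asymptotically uniform on a small ball of prescribed volume. The inequality between arithmetic and geometric means shows that regression scaling minimises the limiting variance for every $q$. Thus $q=1$ is the only exponent for which short and long walks always call for the same weights.

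For Dahl's neighbourhood size $k=\lceil\sqrt n\rceil$, Theorem 1 gives
$$\operatorname{Var}(Y_I-Y_0)=2\operatorname{Var}\varepsilon+\frac{4c_qV(q,w)+o(1)}{(\log n)^2}.$$
The excess variance is asymptotically just four times that of the single nearest neighbour.

We have not evaluated $c_1$, so we do not know whether $q=1$ or $q=2$ is better when both are optimally weighted. The ratio of their limiting variances is the absolute constant $64c_1/9$. The results also assume a linear response and weights fixed in advance. In particular, Theorem 3 does not restrict methods that fit the linear model and match on its predictions.

## 5. Example

Let $\sigma=1$ and $\beta(s)=e^{as}$, so that the recent part of the walk matters most. Put $\phi(z)=(e^z-1)/z$. By (1), the minimum of $V$ is $\phi(2a/3)^3$. Constant weights give $\phi(2a)$, and the regression-scaled Euclidean distance gives $\phi(a)^2$. Table 1 is computed from these formulae.

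**Table 1.** Limiting variance of the matching error, relative to the best weights for the same $q$

| Distance | $a=0$ | $a=3$ | $a=6$ | $a=12$ |
|---|---|---|---|---|
| Any $q$, $w=1$ | 1.00 | 2.06 | 5.64 | 21.35 |
| $q=2$, $w=\beta^2$ | 1.00 | 1.24 | 1.87 | 3.56 |
| $q=2$, $w=\beta^{4/3}$ | 1.00 | 1.00 | 1.00 | 1.00 |
| $q=1$, $w=\beta$ (Dahl) | 1.00 | 1.00 | 1.00 | 1.00 |

Regression scaling improves the Euclidean distance, but it concentrates too much on the end of the walk.

## 6. Conclusion

For a linear response on a long Gaussian random walk, the RKNN matching error is asymptotically normal on the scale $1/\log(n/k)$. When the coefficients are bounded away from zero, Dahl's compromise distance has the best fixed weights for absolute differences, whatever the step variances. For squared differences, the best weights are proportional to $|\beta|^{4/3}\sigma^{-2/3}$.
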